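\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathptmx}

\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\eps}{\varepsilon}

\title{Rate-Monotonic Schedulability of Two Harmonic Chains is NP-Complete Beyond the Kuo--Mok Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preemptive sporadic tasks with harmonic periods and constrained deadlines can be analyzed exactly in polynomial time on one processor. We show that, unless P $=$ NP, this does not extend to two harmonic chains. Kuo and Mok proved that jitter-free tasks with implicit deadlines that form $k$ harmonic chains are rate-monotonic schedulable up to utilization $k(2^{1/k}-1)$. For every $k\geq2$ we prove that schedulability is weakly NP-complete under every larger utilization bound, even if all period ratios inside a chain are powers of two. If each chain has its own utilization bound, the threshold is exactly the hyperbolic bound.

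We then consider $n$ tasks with constrained deadlines, of which all but $m$ have harmonic periods and a common release jitter. Fixed-priority schedulability can be decided with $O(n^{m+3})$ operations, and an exponent $o(m)$ is impossible under the Exponential Time Hypothesis. A single non-harmonic task already causes hardness if the jitters may differ, if its deadline may exceed its period, or if the scheduler is EDF.
\end{abstract}

\section{Introduction}
Before a hard real-time system is deployed, one has to verify that none of its jobs can miss a deadline. For sporadic tasks with fixed priorities on a preemptive processor, response time analysis answers this question exactly \cite{JP86,Aud93}. Its running time is pseudo-polynomial, and the question is NP-hard in general \cite{EY17}.

The best known remedy is to choose harmonic periods, so that of any two periods one divides the other. Exact response times can then be computed in polynomial time \cite{Bon13}. Nguyen, Grass and Jansen \cite{NGJ19} obtain them in a single pass over the tasks, from the longest period to the shortest, and their method tolerates certain release jitters.

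Many systems are close to harmonic without being harmonic. A controller may derive its periods from two clocks, each followed by binary dividers. It may also serve one device whose rate cannot be chosen. The classical measure for this situation is the number $k$ of \emph{harmonic chains} into which the tasks can be divided. Utilization bounds degrade gradually with $k$ \cite{KM91}, and one might expect the cost of exact analysis to do the same. We show that it does not. We also identify a measure under which it does, and we determine how release jitter affects that measure.

\subsection{Related work}
Liu and Layland \cite{LL73} proved that $n$ jitter-free tasks with implicit deadlines are schedulable with rate-monotonic (RM) priorities if their utilization is at most $n(2^{1/n}-1)$. Kuo and Mok \cite{KM91} replaced $n$ by the number of harmonic chains. Bini, Buttazzo and Buttazzo \cite{BBB03} refined the Liu--Layland bound to the hyperbolic bound.

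For one harmonic chain and constrained deadlines, Bonifaci et al.\ \cite{Bon13} gave polynomial tests for fixed priorities and for Earliest Deadline First (EDF). The jitter condition of \cite{NGJ19} was studied further by Deppert, Jansen and Klein \cite{DJK20}. Deppert and Jansen \cite{DJ22} then removed the need for it and computed response times of harmonic tasks with individual jitters in polynomial time.

For arbitrary periods, Eisenbrand and Rothvo{\ss} used Diophantine approximation to show that response times are NP-hard to approximate within any constant factor \cite{ER08} and that EDF schedulability is coNP-hard \cite{ER10}. Ekberg and Yi proved hardness of EDF \cite{EY15} and fixed-priority \cite{EY17} schedulability with constrained deadlines under every positive utilization bound. Deppert et al.\ \cite{Dep26} transferred the latter result to implicit deadlines with jitter. None of these results bounds the number of chains. Parameters such as the number of distinct periods are studied in \cite{BES22}.

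The result closest to ours is due to Ekberg \cite{Ekb20}: RM schedulability with implicit deadlines is NP-complete under every utilization bound larger than $\ln 2$. We follow his plan of completing a hard task set of small utilization by tasks modelled on the extremal sets of Liu and Layland. The new part is a hard task set with only two chains. To analyze it we use the recursion behind the reduced sets of scheduling points of Manabe and Aoyagi \cite{MA98} and Bini and Buttazzo \cite{BB04}.

\subsection{This research}
Our main result, Theorem~\ref{thm:main}, concerns jitter-free tasks with implicit deadlines that form $k\geq 2$ harmonic chains with utilizations at most $u_1,\dots,u_k>0$. If $\prod_i(1+u_i)\leq2$, all such sets are RM schedulable. We prove that for every other choice of the bounds, schedulability is NP-complete. Thus the Kuo--Mok bound is the exact limit of tractability for each $k\ge2$. For two chains this limit is $2(\sqrt2-1)\approx0.83$, and letting $k$ grow recovers Ekberg's theorem. The reduction starts directly from {\sc Subset Sum}. It stores the input numbers in the digits of one number, the ratio between two clocks.

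The second part of the paper treats one chain together with $m$ exceptional tasks.
\begin{itemize}
\item If deadlines are constrained and the chain has a common jitter, as in \cite{NGJ19}, fixed-priority schedulability is polynomial for every fixed $m$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be made sublinear in $m$ (Theorem~\ref{thm:few}).
\item If the jitters in the chain may differ, one exceptional task makes the problem NP-complete, even for arbitrarily small utilization and relative jitter. One exceptional task also makes jitter-free EDF schedulability with constrained deadlines coNP-complete (Theorem~\ref{thm:jitter}). Unless P $=$ NP, the polynomial results of \cite{DJ22} and, for EDF, of \cite{Bon13} therefore do not survive one non-harmonic period.
\item If one exceptional task may slightly overrun its period, it can simulate any number of arbitrary periods, without jitter (Theorem~\ref{thm:overrun}).
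\end{itemize}
All hardness results are in the weak sense, that is, they use large numbers. For fixed priorities and constrained deadlines this is unavoidable unless P $=$ NP, since response time analysis is pseudo-polynomial.

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:prelim} derives the recursion and states Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:few} deals with few exceptional tasks, first with a common jitter, then with different jitters and EDF, and finally with a deadline beyond the period.

\section{System model and background}\label{sec:model}
A set $\Gamma=\{\tau_1,\dots,\tau_n\}$ of sporadic tasks runs on one preemptive processor. Task $\tau_i$ has
\begin{itemize}
\item a \emph{period} $T_i>0$, the least distance between two of its arrivals,
\item a worst-case \emph{execution time} $C_i>0$,
\item a \emph{relative deadline} $D_i>0$, counted from the arrival, and
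\item a \emph{release jitter} $J_i\geq0$, the largest delay between arrival and release.
\end{itemize}
The parameters are rational numbers in binary encoding. They can be scaled to integers in polynomial time. Deadlines are \emph{constrained} if $D_i\leq T_i$ and \emph{implicit} if $D_i=T_i$. The \emph{utilization} of $\tau_i$ is $U_i=C_i/T_i$, and that of a set of tasks is the sum of their utilizations. A \emph{harmonic chain} is a set of tasks in which, of any two periods, one is an integer multiple of the other. We write $x\bmod T=x-T\floor{x/T}$, and $\|x\|$ for the distance from $x$ to the nearest integer.

Under fixed priorities, let a smaller index mean a higher priority, and put
\begin{equation}\label{eq:R}
W_i(t)=C_i+\sum_{j<i}C_j\ceil{\frac{t+J_j}{T_j}},\qquad R_i=\min\{t>0\mid W_i(t)\leq t\},
\end{equation}
with $R_i=\infty$ if there is no such $t$. We call $R_i$ the \emph{response time}. A task with a constrained deadline meets all its deadlines if and only if $R_i\leq D_i-J_i$ \cite{JP86,Aud93}. Fixed-priority schedulability with constrained deadlines is therefore in NP. RM priorities favor shorter periods.

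We use the following facts about jitter-free sets with implicit deadlines. They hold for any way of breaking ties between equal periods.
\begin{description}
\item[(F1)] A set that is schedulable under some fixed priority order is RM schedulable \cite{LL73}.
\item[(F2)] A set with utilization at most $\ln2$ is RM schedulable \cite{LL73}.
\item[(F3)] A set with $\prod_i(1+U_i)\leq2$ is RM schedulable \cite{BBB03}.
\end{description}

\section{Preliminary results}\label{sec:prelim}
The value $R_i$ does not depend on the order of the higher priority tasks. As in \cite{Bon13,NGJ19}, we arrange them in a list by non-increasing period, and we renumber them so that $T_1\geq\dots\geq T_N$. The list is \emph{admissible} if its utilization is less than $1$ and its tasks, taken without jitter and with implicit deadlines, are RM schedulable.

For $1\leq j\leq N+1$ define $\sigma_j=1-\sum_{l\geq j}U_l$ and
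\begin{align}
F_j(t)&=\max_{s\leq t}\Big(s-\sum_{l\geq j}C_l\ceil{(s+J_l)/T_l}\Big),\nonumber\\
E_j(t)&=\min_{s\leq t}\Big(\sigma_j(t-s)+\sum_{l\geq j}U_l\big((-s-J_l)\bmod T_l\big)\Big),\label{eq:E}
\end{align}
where $s$ ranges over all real numbers up to $t$. Since $T\ceil{x/T}=x+((-x)\bmod T)$, we have
\begin{equation}\label{eq:EF}
F_j(t)=\sigma_jt-\sum_{l\geq j}U_lJ_l-E_j(t).
\end{equation}
Thus $E_j$ is the processor time lost in comparison with the linear approximation of the interference. Note that $E_{N+1}=0$.

\begin{lem}\label{lem:rec}
For an admissible list the following holds.
\begin{enumerate}
\item[(a)] A task with execution time $C$ whose higher priority tasks are those of the list has response time at most $t$ if and only if $F_1(t)\geq C$.
\item[(b)] $0\leq E_j(t)\leq\sum_{l\geq j}C_l$.
\item[(c)] For $j\leq N$ and $\rho=(t+J_j)\bmod T_j$,
\begin{equation}\label{eq:rec}
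E_j(t)=\min\big\{\,U_j(T_j-\rho)+E_{j+1}(t),\ \ \sigma_j\rho+E_{j+1}(t-\rho)\,\big\}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
For $s\leq0$ the expression maximized in $F_1$ is at most $\sigma_1s\leq0$. Hence only positive $s$ can reach the value $C$, and (a) follows from \eqref{eq:R}. For (b), all terms in \eqref{eq:E} are nonnegative, and $s=t$ gives the upper bound.

Part (c) is the recursion of \cite{MA98,BB04}, written with jitter. An integer $f$ satisfies $\ceil{(s+J_j)/T_j}\leq f$ exactly if $s\leq fT_j-J_j$. Therefore
\[
F_j(t)=\max_{f\in\mathbb Z}\Big(F_{j+1}\big(\min\{t,fT_j-J_j\}\big)-fC_j\Big).
\]
Let $f_0=\floor{(t+J_j)/T_j}$. Among the values $f>f_0$ the best is $f_0+1$. By admissibility there is an $x\in(0,T_j]$ with $x-\sum_{l>j}C_l\ceil{x/T_l}\geq C_j$. Replacing $s$ by $s+x$ and using the subadditivity of the ceiling, we get $F_{j+1}(y+T_j)\geq F_{j+1}(y)+C_j$ for every $y$. So among the values $f\leq f_0$ the best is $f_0$, and
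\[
F_j(t)=\max\{F_{j+1}(t)-(f_0+1)C_j,\ F_{j+1}(t-\rho)-f_0C_j\}.
\]
Substituting \eqref{eq:EF} and $f_0C_j=U_j(t+J_j-\rho)$ gives \eqref{eq:rec}.
\end{proof}

We read \eqref{eq:rec} as a walk backwards in time. At task $j$ the walk either \emph{stays} at its position $t$, at cost $U_j(T_j-\rho)$, or \emph{moves} to $t-\rho$, at cost $\sigma_j\rho$. The least total cost is $E_1(t)$. If $\rho=0$, then $E_j(t)=E_{j+1}(t)$ and there is no decision to make.

In our reductions, exponentially many walks reach the last task at the same cost. The last task, which we call the \emph{probe}, then tests their positions.

\begin{lem}\label{lem:probe}
Let $M$ be a positive integer and $0<\eps\leq1/2$. Suppose that $J_N=0$ and $U_N=\eps/2$, and put $\Theta=\eps T_N/(8M)$. Let $z$ be an integer with $|z|<M$ and
\[
\|t/T_N-z/M\|\leq\eps/(16M).
\]
Then $E_N(t)\leq\Theta/2$ if $z=0$, and $E_N(t)\geq2\Theta$ otherwise.
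\end{lem}
\begin{proof}
Put $x=\|t/T_N\|$. By \eqref{eq:rec}, $E_N(t)=\min\{U_N(T_N-\rho),(1-U_N)\rho\}$, which lies between $U_NT_Nx$ and $T_Nx$. If $z=0$, then $x\leq\eps/(16M)$. Otherwise $\|z/M\|\geq1/M$, so $x\geq1/(2M)$.
\end{proof}

We can now state the main result.

\begin{Thm}\label{thm:main}
Fix $k\geq2$ and positive rationals $u_1,\dots,u_k$. Consider jitter-free task sets with implicit deadlines that are given as a union of $k$ harmonic chains, the $i$-th of which has utilization at most $u_i$.
\begin{enumerate}
\item[(a)] If $\prod_i(1+u_i)\leq2$, every such set is RM schedulable.
\item[(b)] If $\prod_i(1+u_i)>2$, deciding RM schedulability is NP-complete. This holds even if all period ratios inside a chain are powers of two and all chains but two consist of one task.
\end{enumerate}
\end{Thm}

Part (a) combines (F3) with the merging argument of Kuo and Mok. Our contribution is part (b).

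\begin{cor}\label{cor:main}
RM schedulability of jitter-free task sets with utilization at most a rational constant $c$ is NP-complete
\begin{enumerate}
\item[(a)] for implicit deadlines and $k$ harmonic chains, whenever $k\geq2$ and $c>k(2^{1/k}-1)$;
\item[(b)] for constrained deadlines and two harmonic chains, whenever $c>0$.
\end{enumerate}
\end{cor}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We reduce from the following problem, which we call {\sc List Sum}. The input consists of an integer $b\geq1$ and $m\geq1$ lists of integers
\[
0=a_{i,0}\leq a_{i,1}\leq\dots\leq a_{i,q}\qquad(1\leq i\leq m),
\]
where $q\geq1$. The question is whether $\sum_ia_{i,p_i}=b$ for some $p_1,\dots,p_m\in\{0,\dots,q\}$. For $q=1$ this is the NP-complete problem {\sc Subset Sum} \cite{GJ79}. Longer lists are needed in Section~\ref{sec:same}.

The core of the proof is the next lemma.

\begin{lem}\label{lem:core}
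Let an instance of {\sc List Sum}, a rational $0<\eps\leq1/2$ and a closed interval $\Omega\subseteq[1,2]$ of length $\eps$ with rational endpoints be given. In polynomial time one can compute rationals $\theta\in\Omega$ and $Q$ and a list $\Gamma_0$ of jitter-free tasks such that:
\begin{enumerate}
\item[(a)] The utilization of $\Gamma_0$ is at most $\eps$, and all periods are less than $1$. There are $m$ periods of the form $\theta2^{-e}$ and the others have the form $2^{-e}$, with positive integers $e$.
\item[(b)] $\theta-4\eps\leq Q\leq\theta$.
\item[(c)] $F_1(\theta)\geq Q$ if and only if the instance has a solution.
\end{enumerate}
\end{lem}

Within one jitter-free chain the walk can move only once, since a multiple of a period is also a multiple of all shorter ones. We therefore alternate between the chains. The first chain offers one move for each entry of a list. The second chain then forces a short move, which takes the walk off the grid of the first chain and makes the next choice possible. The proof has three steps:
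\begin{enumerate}
\item We choose $\theta$ so that all positions depend additively on the choices.
\item We choose the execution times so that all choices cost the same.
\item We show that the probe reads off the sum of the chosen entries.
\end{enumerate}

\subsection{Choosing the ratio of the two clocks}
Put $N=m(q+2)+1$ and $L=2m+1$. Let $M$ be the least power of two larger than $b+\sum_ia_{i,q}$, and let $K$ be the least power of two with $K\geq32NM/\eps$. In particular $M$ divides $K$. Put
\[
\delta=K^{-2q-2},\qquad H=K^{3q+3},\qquad e_l=l+(L+1)l^2\quad(0\leq l\leq L).
\]
The differences $e_l-e_j=(l-j)\big(1+(L+1)(l+j)\big)$ with $j<l$ are pairwise distinct. Indeed, the residue modulo $L+1$ determines $l-j$, and then the value determines $l+j$.

For $\theta\in[1,2]$ define the grid sizes
\[
G_l=\begin{cases}\theta H^{-e_l}&\text{if $l$ is even,}\\ H^{-e_l}&\text{if $l$ is odd.}\end{cases}
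\]
We will round $m+1$ numbers down through these grids. Number $i$ enters at level $l_i$ with value $z_{i,l_i}$, where
\[
l_0=0,\quad z_{0,0}=\theta,\qquad\text{and}\qquad l_i=2i-1,\quad z_{i,l_i}=K^{-q}G_{2i-1}\quad(1\leq i\leq m).
\]
The single parameter $\theta$ suffices to prescribe all remainders that occur.

\begin{lem}\label{lem:tune}
Let rationals $\varphi_{i,l}\in[0,1]$ be given for $0\leq i\leq m$ and $l_i<l\leq L$. In polynomial time one can compute a rational $\theta\in\Omega$ and, for all these pairs, integer multiples $z_{i,l}$ of $G_l$ such that $r_{i,l}=z_{i,l-1}-z_{i,l}$ satisfies
\begin{equation}\label{eq:tune}
\varphi_{i,l}\,G_l\leq r_{i,l}\leq(\varphi_{i,l}+\delta)\,G_l .
\end{equation}
\end{lem}
\begin{proof}
We use nested intervals, as is customary for lacunary sequences. The \emph{gap} of a pair $(i,l)$ is $g=e_l-e_{l_i}$. The gaps are distinct positive integers, and we treat the pairs by increasing gap. To treat a pair means to fix the integer $z_{i,l}/G_l$ and to shrink the current interval for $\theta$ so that \eqref{eq:tune} holds on all of it. We maintain that before a pair with gap $g$ is treated, the interval has length at least $\delta H^{1-g}/2$. The initial interval $\Omega$ is long enough because $\eps\geq\delta$.

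Let $(i,l)$ be the next pair. All pairs $(i,l')$ with $l_i<l'<l$ have been treated. Thus $z_{i,l-1}$ is a known constant times $G_{l-1}$. Exactly one of $l-1$ and $l$ is even, so
\[
f(\theta)=z_{i,l-1}/G_l
\]
has the form $\alpha\theta$ or $\alpha/\theta$ with a known rational $\alpha$.

On the current interval we have $0\leq r_{i,l'}\leq4H^{-e_{l'}}$ for $l_i<l'<l$. These remainders add up to at most $8H^{-e_{l_i}-1}\leq\frac12K^{-q}H^{-e_{l_i}}$. Hence
\[
\tfrac12K^{-q}H^{-e_{l_i}}\leq z_{i,l-1}\leq2H^{-e_{l_i}}
\qquad\text{and}\qquad
\tfrac14K^{-q}H^g\leq f(\theta)\leq2H^g .
\]
So $f$ is strictly monotone, and $|f'(\theta)|=f(\theta)/\theta$ lies between $K^{-q}H^g/8$ and $2H^g$. The image of the current interval has length at least $\delta HK^{-q}/16=K/16\geq2$. It therefore contains an interval $[h+\varphi_{i,l},\,h+\varphi_{i,l}+\delta]$ with an integer $h$. Put $z_{i,l}=hG_l$ and continue with the preimage of this interval. There \eqref{eq:tune} holds. The preimage has length at least $\delta H^{-g}/2$, which is enough because the next gap is at least $g+1$.

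At the end let $\theta$ be an endpoint of the last interval. Each $h$ has $O(e_L\log H)$ bits, and each $\alpha$ is a power of two or such an integer times a power of two. Every new endpoint is obtained from $\alpha$, $h$, $\varphi_{i,l}$ and $\delta$ by a constant number of operations. All numbers thus have polynomial length.
\end{proof}

We apply the lemma with
\begin{align}
\varphi_{0,2i-1}&=K^{-1}+\dots+K^{-q}&&(1\leq i\leq m),\nonumber\\
\varphi_{0,L}&=1-b/M,\label{eq:phi}\\
\varphi_{i,L}&=\sum_{p=1}^{q}\frac{a_{i,p}-a_{i,p-1}}{M}\,K^{p-q}&&(1\leq i\leq m),\nonumber
\end{align}
and $\varphi_{i,l}=0$ for all other pairs. These values lie in $[0,1]$; in particular $\varphi_{i,L}\leq a_{i,q}/M$. From now on $\theta$ is fixed.

\subsection{Choosing the execution times}
The list $\Gamma_0$ consists of $m$ stages followed by the probe. Stage $i$ contains tasks $(i,0),\dots,(i,q)$ with periods
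\[
B_{i,p}=K^{-p}G_{2i-1},
\]
followed by a \emph{carrier} task with period $G_{2i}$. The probe has period $G_L$. There are $N$ tasks, and each period is at most $1/K$ times the preceding one. The periods have the form required in Lemma~\ref{lem:core}(a), with the carriers in the second chain.

Let $C_{i,p}$, $U_{i,p}$ and $\sigma_{i,p}$ denote the values $C_j$, $U_j$ and $\sigma_j$ of task $(i,p)$. Let $\bar\sigma_l$ denote the value $\sigma_j$ of the task with period $G_l$, and put
\begin{equation}\label{eq:mu}
\mu_i=\sum_{l=l_i+1}^{2m}\bar\sigma_l\,r_{i,l}\qquad(0\leq i\leq m).
\end{equation}
We assign execution times from the end of the list to its beginning. The probe gets utilization $\eps/2$. The carriers and the tasks $(i,q)$ get utilization $4/K$. The other tasks get
\begin{equation}\label{eq:C}
C_{i,p-1}=\sigma_{i,p}B_{i,p}-K^{q-p}\mu_i\qquad(1\leq p\leq q).
\end{equation}
The right-hand side depends only on tasks that come after $(i,p-1)$.

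\begin{lem}\label{lem:util}
Every task other than the probe has utilization in $(0,4/K]$. The total utilization is at most $\eps$, and the execution times can be computed in polynomial time.
\end{lem}
\begin{proof}
We use induction in the order of assignment. The tasks assigned so far have total utilization at most $\eps/2+4N/K\leq\eps$, so their values $\sigma_j$ lie in $[1/2,1]$. For $i\geq1$ and $l\leq2m$ we have $\varphi_{i,l}=0$, and thus
\[
0\leq\mu_i\leq\delta\sum_{l\geq2i}G_l\leq B_{i,q}/4 .
\]
Since $K^{q-p}B_{i,q}=B_{i,p}$, equation \eqref{eq:C} gives $B_{i,p}/4\leq C_{i,p-1}\leq B_{i,p}$. Hence $0<U_{i,p-1}\leq1/K$.

Each utilization is an affine function of those assigned before it. The $O(N^2)$ coefficients are known in advance and have polynomial length. If $\Delta$ is their common denominator, then every utilization has a denominator dividing $\Delta^N$. This proves the time bound.
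\end{proof}

This establishes Lemma~\ref{lem:core}(a). By (F2), $\Gamma_0$ is admissible.

\subsection{Following the walk}
We first note that certain moves are \emph{forced}. Suppose that the walk reaches a task $j$ with $U_j=4/K$, and that $\rho\leq T_j/K$. By Lemma~\ref{lem:rec}(b), the second term in \eqref{eq:rec} is at most $T_j/K+T_{j+1}\leq2T_j/K$. The first term is at least $(4T_j/K)(1-1/K)$, which is larger. So an optimal walk moves.

Put $\omega_p=K^{q-1}+\dots+K^{q-p}$, with $\omega_0=0$. Then $0\le\omega_p\leq K^q$ and
\[
\omega_p\,z_{i,l_i}=\omega_pB_{i,q}=B_{i,1}+\dots+B_{i,p}\qquad(1\leq i\leq m).
\]
For choices $p_1,\dots,p_m\in\{0,\dots,q\}$ define
\[
t_l=z_{0,l}+\sum_{i\geq1:\ l_i\leq l}\omega_{p_i}z_{i,l},
\qquad
d_l=r_{0,l}+\sum_{i\geq1:\ l_i<l}\omega_{p_i}r_{i,l}.
\]
We have $t_0=\theta$. For $l\geq1$, the number $t_{l-1}-d_l$ is an integer combination of the $z_{i,l}$ with $l_i<l$, so it is a multiple of $G_l$. By \eqref{eq:tune},
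\begin{equation}\label{eq:d}
\frac{d_l}{G_l}=\varphi_{0,l}+\sum_{i\geq1:\ l_i<l}\omega_{p_i}\varphi_{i,l}+\xi_l,
\qquad 0\leq\xi_l\leq(m+1)K^q\delta\leq K^{-q-1}.
\end{equation}

\begin{lem}\label{lem:walk}
$E_1(\theta)=\mu_0+\min_{p_1,\dots,p_m}E_N(t_{2m})$.
\end{lem}
\begin{proof}
We show by induction that the walks which make all forced moves enter stage $i$ at the positions $t_{2i-2}$, one for each choice of $p_1,\dots,p_{i-1}$. This is true for $i=1$.

Let $l=2i-1$ and let a walk enter stage $i$ at $t_{l-1}$. By \eqref{eq:phi} and \eqref{eq:d},
\[
d_l=B_{i,1}+\dots+B_{i,q}+\xi_lG_l,\qquad 0\leq\xi_lG_l\leq B_{i,q}/K .
\]
Since $t_{l-1}-d_l$ is a multiple of $G_l=B_{i,0}$, it follows that
\[
\rho_p:=t_{l-1}\bmod B_{i,p}=B_{i,p+1}+\dots+B_{i,q}+\xi_lG_l=d_l-\omega_pB_{i,q}.
\]
If the walk stays at all tasks before $(i,q)$, it is forced to move at $(i,q)$. Let $(i,p_i)$ be the first task of the stage at which it moves. Every value $p_i\in\{0,\dots,q\}$ is possible. The new position is $t_{l-1}-d_l+\omega_{p_i}B_{i,q}=t_l$. It is a multiple of $B_{i,p_i}$, so the tasks $(i,p)$ with $p>p_i$ change neither the position nor the cost.

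Let $c_p$ be the cost incurred at the tasks $(i,0),\dots,(i,q)$ if $p_i=p$. Then $c_0=\bar\sigma_ld_l$. Using $\sigma_{i,p}=\sigma_{i,p-1}+U_{i,p-1}$, $\rho_{p-1}-\rho_p=B_{i,p}$ and \eqref{eq:C}, we obtain
\begin{align*}
c_p-c_{p-1}&=U_{i,p-1}(B_{i,p-1}-\rho_{p-1})+\sigma_{i,p}\rho_p-\sigma_{i,p-1}\rho_{p-1}\\
&=C_{i,p-1}-\sigma_{i,p}B_{i,p}=-K^{q-p}\mu_i .
\end{align*}
Hence $c_p=\bar\sigma_ld_l-\omega_p\mu_i$.

At the carrier the remainder is $d_{2i}$, because $0\leq d_{2i}\leq G_{2i}/K$ by \eqref{eq:d}. The walk is forced to move to $t_{2i-1}-d_{2i}=t_{2i}$, at cost $\bar\sigma_{2i}d_{2i}$. This completes the induction.

The total cost of the $m$ stages is
\[
\sum_{l=1}^{2m}\bar\sigma_ld_l-\sum_{i=1}^m\omega_{p_i}\mu_i .
\]
By \eqref{eq:mu} and the definition of $d_l$, the first sum equals $\mu_0+\sum_i\omega_{p_i}\mu_i$. So the total is $\mu_0$ for all choices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
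Part (a) has been shown. For $1\leq j\leq q$, multiply the sum that defines $\varphi_{i,L}$ by $K^{q-j}$. The terms with $p>j$ become integers, because $M$ divides $K$. The term with $p=j$ becomes $(a_{i,j}-a_{i,j-1})/M$. The terms with $p<j$ add up to at most $a_{i,q}/(MK)\leq1/K$. Summation over $j=1,\dots,p_i$ gives
\[
\|\omega_{p_i}\varphi_{i,L}-a_{i,p_i}/M\|\leq q/K .
\]
Put $z=\sum_ia_{i,p_i}-b$, so that $|z|<M$. As $t_{2m}-d_L$ is a multiple of $G_L$, equation \eqref{eq:d} yields
\[
\|t_{2m}/G_L-z/M\|\leq(mq+1)/K\leq\eps/(16M).
\]
Let $\Theta=\eps G_L/(8M)$. By Lemmas~\ref{lem:probe} and \ref{lem:walk}, the instance has a solution if and only if $E_1(\theta)\leq\mu_0+\Theta$. In view of \eqref{eq:EF}, part (c) holds with
\[
Q=\sigma_1\theta-\mu_0-\Theta .
\]
Finally, $\theta-2\eps\leq\sigma_1\theta\leq\theta$, $0\leq\mu_0\leq E_1(\theta)\leq\sum_jC_j\leq\eps$ and $0<\Theta\leq\eps$. This gives (b).
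\end{proof}

\subsection{Reaching the utilization bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix a task $\tau$ and discard all tasks of lower priority. Replace what remains of each nonempty chain by one task that has the largest period and the total utilization of that remainder. The task replacing the chain of $\tau$ has the period of $\tau$, and we give it the lowest priority. By (F3) there is a $t>0$, not exceeding this period, at which the total demand of the new tasks is at most $t$. If $T$ divides $T'$, then $T\ceil{t/T}\leq T'\ceil{t/T'}$. So the demand of the original tasks at $t$ is also at most $t$, and $\tau$ is schedulable.

(b) Membership in NP was noted in Section~\ref{sec:model}. Choose rationals $0<v_i<u_i$ with $\prod_i(1+v_i)=2$. To find them, scale the $u_i$ down to a real solution, perturb the first $k-1$ values to rationals, and solve for the last. Put $P_1=1$ and $P_{i+1}=(1+v_i)P_i$, so that $P_{k+1}=2$. Choose a rational $\eps>0$ with $P_k+6\eps\leq2$ and $v_i+7\eps\leq u_i$ for all $i$. These constants do not depend on the instance.

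Apply Lemma~\ref{lem:core} with $\Omega=[P_k+5\eps,P_k+6\eps]$. Then $P_k<Q\leq\theta\leq P_k+6\eps$. To $\Gamma_0$ we add
\begin{itemize}
\item for each $1\leq i<k$ a task with period $P_i$ and execution time $P_{i+1}-P_i$, and
\item a task $\tau^*$ with period $\theta$ and execution time $C^*=Q-2(P_k-1)$.
\end{itemize}
All deadlines are implicit. The task with period $P_i$ has utilization $v_i$. We have $0<C^*\leq2-P_k+6\eps=v_kP_k+6\eps$, so $\tau^*$ has utilization at most $v_k+6\eps$.

Chain $k$ consists of $\tau^*$ and the carriers. Chain $1$ consists of the task with period $P_1=1$ and the rest of $\Gamma_0$. For $1<i<k$, chain $i$ is the task with period $P_i$. Ratios inside a chain are powers of two, and chain $i$ has utilization at most $v_i+7\eps\leq u_i$.

Let $I(t)=\sum_{j\in\Gamma_0}C_j\ceil{t/T_j}$. The tasks of $\Gamma_0$ have the highest priorities and are schedulable by (F2). The task with period $P_i$ is schedulable because its demand at time $1$ is at most $P_k-1+I(1)\leq P_k-1+2\eps\leq1$.

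It remains to examine $\tau^*$. Put $P_0=0$. If $P_{i-1}<t\leq P_i$ with $i<k$, the tasks with periods $P_1,\dots,P_{i-1}$ contribute two jobs each and those with periods $P_i,\dots,P_{k-1}$ one job each. The demand of $\tau^*$ is then at least
\[
C^*+(P_k-1)+(P_i-1)=Q-P_k+P_i>t .
\]
If $P_{k-1}<t\leq\theta$, the demand is exactly $C^*+2(P_k-1)+I(t)=Q+I(t)$. Moreover, every $t>0$ with $Q+I(t)\leq t$ satisfies $t\geq Q>P_{k-1}$. So $\tau^*$ is schedulable if and only if $Q+I(t)\leq t$ for some $t\in(0,\theta]$. By Lemma~\ref{lem:rec}(a) this means $F_1(\theta)\geq Q$. By Lemma~\ref{lem:core}(c) it holds exactly if the instance has a solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), apply Theorem~\ref{thm:main} with $u_i=c/k$. For (b), apply Lemma~\ref{lem:core} with $\eps=\min\{c/2,1/8\}$ and $\Omega=[1,1+\eps]$. Give the tasks of $\Gamma_0$ implicit deadlines. Add a task with execution time $Q>0$, deadline $\theta$ and period $2^e\theta$, where $2^e\geq1/\eps$. The total utilization is at most $c$. Only the added task can miss a deadline, and it is schedulable if and only if $F_1(\theta)\geq Q$.
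\end{proof}

\section{Systems with few exceptional tasks}\label{sec:few}
The second chain in Section~\ref{sec:proof} grows with the instance. We now ask what happens if only a few tasks lie outside one chain. The answer depends on the jitters and on the deadlines.

\subsection{A common release jitter in the chain}\label{sec:same}
We say that a task set has $m$ \emph{exceptional tasks} if $m$ tasks are marked and the others have harmonic periods and one common jitter. The periods and jitters of the marked tasks are arbitrary. The case $m=0$ is solved in \cite{NGJ19}.

\begin{Thm}\label{thm:few}
Consider sets $\Gamma$ of $n$ tasks with constrained deadlines, given fixed priorities and $m$ exceptional tasks. Let $\langle\Gamma\rangle$ be the encoding length.
\begin{enumerate}
\item[(a)] Schedulability can be decided with $O(n^{m+3})$ arithmetic operations on numbers of length polynomial in $\langle\Gamma\rangle$.
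\item[(b)] Unless ETH fails, it cannot be decided in time $f(m)\langle\Gamma\rangle^{o(m)}$ for any function $f$. This holds for each class of task sets in Theorem~\ref{thm:main}(b).
\end{enumerate}
\end{Thm}
\begin{proof}
(a) It suffices to count the branches of the recursion of \cite{MA98,BB04}. We test the tasks in priority order and stop at the first failure. Suppose that $\tau_1,\dots,\tau_{i-1}$ have passed. They remain schedulable when their jitters are removed and their deadlines are made implicit, so by (F1) they are RM schedulable in that form. If their utilization is $1$, then $\tau_i$ fails. Otherwise they form an admissible list, and by Lemma~\ref{lem:rec}(a) and \eqref{eq:EF} we only have to evaluate $E_1(D_i-J_i)$.

Let the list contain $m'\leq m$ exceptional tasks. They divide the other tasks into consecutive runs of lengths $n_0,\dots,n_{m'}\geq0$, where $\sum_l(n_l+1)\leq n$. Let $J$ be the common jitter. Once the walk has moved at a task $j$ of a run, $t+J$ is a multiple of $T_j$, and so $\rho=0$ for the rest of the run. Run $l$ therefore multiplies the number of walks by at most $n_l+1$. An exceptional task multiplies it by at most $2$. By the inequality of arithmetic and geometric means, there are at most
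\[
2^{m'}\prod_l(n_l+1)\leq2^{m'}\Big(\frac{n}{m'+1}\Big)^{m'+1}\leq n^{m+1}
\]
walks. Each takes $O(n)$ operations on numbers of polynomial length, and there are $n$ tasks to test.

(b) The sparsification lemma \cite{IPZ01} and the usual reduction from {\sc 3-Sat} give the following consequence of ETH: for some $\eta>0$, {\sc Subset Sum} with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\eta\nu})$.

Fix an integer $m$. Divide the $\nu$ numbers into $m$ groups of size $\ceil{\nu/m}$, padding with zeros, and list the subset sums of each group in sorted order. This is an equivalent instance of {\sc List Sum}. The proof of Theorem~\ref{thm:main}(b) converts it into a task set in time $(2^{\nu/m}\nu)^{O(1)}$, where the exponent does not depend on $m$. Only $m+k-1$ tasks lie outside chain $1$. For a sufficiently large constant $m$, an algorithm as in (b) would thus solve {\sc Subset Sum} in time $O(2^{\eta\nu})$.
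\end{proof}

For a schedulable set with integer parameters, the response times are integers and $F_1$ is nondecreasing. Binary search then yields all of them, at the price of a factor $O(\log(1+\max_iD_i))$.

\subsection{Different jitters in the chain, and EDF}\label{sec:jitter}
For purely harmonic periods, the assumption of a common jitter can be dropped \cite{DJ22}. With one further period this is no longer possible, because different jitters can take over the role of the carriers.

\begin{Thm}\label{thm:jitter}
Fix a rational $0<c<1$. Consider task sets with constrained deadlines and utilization at most $c$ whose periods become harmonic when one task is removed.
\begin{enumerate}
\item[(a)] RM schedulability with jitters $J_i\leq cT_i$ is NP-complete.
\item[(b)] EDF schedulability without jitter is coNP-complete.
\end{enumerate}
\end{Thm}
\begin{proof}
Let positive integers $a_1,\dots,a_\nu$ and $b$ form an instance of {\sc Subset Sum}. Put $\eps=c/4$ and $N=\nu+1$. Let $M$ be the least power of two larger than $b+\sum_ja_j$, and let $K$ be the least power of two with $K\geq32NM/\eps$. Put $D=K^{\nu+1}$ and define a list by
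\[
T_j=K^{\nu+2-j},\qquad J_j=T_j/K,\qquad U_j=\sigma_{j+1}/K\qquad(1\leq j\leq\nu),
\]
followed by a probe with $J_N=0$, $U_N=\eps/2$ and
\[
\frac1{T_N}=1+\frac1M\Big(\frac bD+\sum_{j=1}^{\nu}\frac{a_j}{J_j}\Big).
\]
Here $\sigma_j=(1-\eps/2)(1-1/K)^{N-j}$, so all numbers have polynomial length. The utilization is at most $\eps$, and the list is admissible by (F2). Note that $T_N<1$ and $\sum_jJ_j\leq2D/K$.

Start the walk at $D$. By induction it reaches task $j\leq\nu$ at a position $D-\sum_{l<j}y_lJ_l$ with $y_l\in\{0,1\}$. This position is a multiple of $T_j$, so $\rho=J_j$. Staying costs
\[
U_j(T_j-J_j)=\sigma_{j+1}J_j-U_jJ_j=\sigma_jJ_j,
\]
which is also the cost of moving. Hence the walks reach the probe at the positions $t=D-\sum_jy_jJ_j$ with $y\in\{0,1\}^\nu$, all at the same cost $\mu=\sum_j\sigma_jJ_j$.

Since $M$ divides $K$, the number $D/T_N-b/M$ is an integer and $\|J_j/T_N-a_j/M\|\leq1/K$. For $z=b-\sum_jy_ja_j$ we get $\|t/T_N-z/M\|\leq\nu/K\leq\eps/(16M)$. With $\Theta=\eps T_N/(8M)\leq D/K$, Lemma~\ref{lem:probe} gives
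\begin{equation}\label{eq:gap}
E_1(D)\leq\mu+\Theta/2\ \text{ if there is a solution},\qquad E_1(D)\geq\mu+2\Theta\ \text{ otherwise}.
\end{equation}

(a) Give the listed tasks implicit deadlines. They are RM schedulable, because the demand of task $j$ at time $T_j/2\leq T_j-J_j$ is at most
\[
\sum_{l\geq j}U_l(T_j/2+J_l+T_l)\leq2\eps T_j\leq T_j/2 .
\]
Add a jitter-free task with period $KD$, deadline $D$ and execution time
\[
\sigma_1D-\sum_jU_jJ_j-\mu-\Theta .
\]
This value lies between $D/2-5D/K>0$ and $D$, so the total utilization is at most $2\eps$. By Lemma~\ref{lem:rec}(a), \eqref{eq:EF} and \eqref{eq:gap}, the added task is schedulable exactly if there is a solution. All periods other than $T_N$ are powers of $K$.

(b) A jitter-free set with constrained deadlines is EDF schedulable if and only if its demand bound function $\sum_jC_j(\floor{(x-D_j)/T_j}+1)$ is at most $x$ for all $x\geq0$, and the problem is in coNP \cite{BMR90}. We keep the periods and execution times of the list and turn its jitters into deadlines. From here on the $J_j$ are only numbers.

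Let $Y=2D-2\sum_jJ_j-\xi$, where $\xi\in[0,T_N)$ is chosen so that $Y$ is a multiple of $T_N$. Put $X=Y-D\in[D/2,D]$ and
\[
D_N=T_N,\qquad D_j=T_j-J_j-2\sum_{l>j}J_l-\xi\quad(1\leq j\leq\nu).
\]
Then, for all $j\leq N$, we have $T_j-2J_j\leq D_j\leq T_j$, and $Y+J_j-D_j$ is a multiple of $T_j$. Let $h$ be the demand bound function of these $N$ tasks. Since $D_j\geq T_j/2$, we have $h(x)\leq2\eps x$ for $x\geq0$. With $\kappa=\sum_jU_j(T_j-D_j)\in[0,4D/K]$ we can write
\[
x-h(x)=\sigma_1x-\kappa+\sum_jU_j\big((x-D_j)\bmod T_j\big).
\]
Substituting $x=Y-s$ and comparing with \eqref{eq:E} gives
\begin{equation}\label{eq:edf}
\min_{x\geq X}\big(x-h(x)\big)=\sigma_1X-\kappa+E_1(D).
\end{equation}

Add a task with period $KD$, deadline $X$ and execution time $C^*=\sigma_1X-\kappa+\mu+\Theta$. We have $C^*\geq D/4-4D/K>0$ and $X-C^*\geq\eps D/4-3D/K\geq0$. The total utilization is again at most $2\eps$.

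If there is a solution, then \eqref{eq:gap} and \eqref{eq:edf} give an $x\geq X$ with $h(x)+C^*>x$, so the set is not schedulable. Suppose that there is no solution. For $x<X$ the demand is $h(x)\leq x$. For $X\leq x<X+KD$ it is $h(x)+C^*\leq x$, by \eqref{eq:gap} and \eqref{eq:edf}. For larger $x$ it is at most $2\eps x+2x/K\leq x$. So the set is schedulable.
\end{proof}

\subsection{A deadline beyond the period}\label{sec:overrun}
Theorem~\ref{thm:few}(a) also uses that higher priority jobs finish within their periods. If one task may violate this, a single exceptional period can encode any number of periods.

\begin{Thm}\label{thm:overrun}
\begin{enumerate}
\item[(a)] Let $\tau_1,\dots,\tau_n$, with $n\geq2$, be jitter-free tasks with integer parameters and $R_n<\infty$. In polynomial time one can compute an integer $P$ and a set of $n+1$ jitter-free tasks with RM priorities, in which one period is $P$ and all others are powers of two, such that the lowest priority task has response time exactly $P\cdot R_n$.
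\item[(b)] For every rational $0<\eps\leq1$, RM schedulability of jitter-free tasks is NP-hard if one task has a period $P$ and deadline $(1+\eps)P$, while all others have constrained deadlines and periods that are powers of two.
\end{enumerate}
\end{Thm}
\begin{proof}
(a) Sums and products run over $i<n$. Since $R_n$ is finite, $\sum U_i\leq1-1/\prod T_i$. Thus $R_n\leq Z$ for $Z=C_n\prod T_i$. Moreover $R_n=W_n(R_n)$ is an integer. Fix a rational $0<\eps\leq1$, put $S=\sum C_iT_i$, and let $\Lambda$ be the least power of two with $\Lambda\geq4ZS/\eps$. Define $P$ by its digits in base $\Lambda$:
\[
P=\Lambda^{n-1}+\sum\big(\floor{\Lambda/T_i}-1\big)\Lambda^{i-1}.
\]
Write $P/\Lambda^i=g_i+\psi_i$ with an integer $g_i$ and $0\leq\psi_i<1$. Then $1/T_i-2/\Lambda<\psi_i<1/T_i$. For each integer $1\leq x\leq Z$ this gives
\begin{equation}\label{eq:psi}
\ceil{x/T_i}-1+\frac1{2T_i}\ \leq\ \frac x{T_i}-\frac1{2T_i}\ <\ x\psi_i\ <\ \frac x{T_i}.
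\end{equation}

The new set contains, for each $i<n$, a task with period $\Lambda^i$ and execution time $C_i$. It contains a task with period $P$ and execution time $C_P=P-1-\sum C_ig_i$, which is positive because $\sum C_ig_i\leq PS/\Lambda\leq P/4$. Its last task has execution time $C_n$, and its period is the least power of two larger than $PT_n$. Let $W'$ be the demand function of this last task.

By \eqref{eq:psi}, $\ceil{xP/\Lambda^i}=xg_i+\ceil{x/T_i}$, and so
\[
xP-W'(xP)=x-W_n(x)\qquad(x=1,\dots,Z).
\]
Also by \eqref{eq:psi}, the last multiple of $\Lambda^i$ before $xP$ is at a distance of at least $\Lambda/(2T_i)$ from $xP$. For $0\leq s<P$, the interval $[xP-s,xP)$ thus contains at most $2T_is/\Lambda$ multiples of $\Lambda^i$, and no multiple of $P$. Hence $W'(xP)-W'(xP-s)\leq2Ss/\Lambda\leq s/2$, and
\[
(xP-s)-W'(xP-s)\leq x-W_n(x)-s/2,
\]
with equality for $s=0$. The right-hand side is negative if $x<R_n$, and also if $x=R_n$ and $s>0$. It is zero for $x=R_n$ and $s=0$. The new response time is therefore $PR_n$.

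(b) Start from a task set constructed for Corollary~\ref{cor:main}(b), scaled to integers. There it is NP-hard to decide whether $R_n\leq D_n$. Apply (a) and give the last task the deadline $PD_n$. It is schedulable exactly if $R_n\leq D_n$. The tasks with periods $\Lambda^i$ get implicit deadlines. Their utilization is $V=\sum C_i/\Lambda^i\leq1/4$, so they are schedulable.

For the task with period $P$ we have
\[
C_P=(1-V)P-1+\sum C_i\psi_i<(1-V)P .
\]
Consider its $x$-th job in a busy period of its priority level that starts at time $0$. The job arrives at time $(x-1)P$ or later. Its finishing time $f$ satisfies $f\leq xC_P+Vf+\sum C_i$, so $f\leq xP+2S$. The job thus finishes at most $P+2S\leq(1+\eps)P$ time units after its arrival and meets its deadline.
\end{proof}

The transformation in (a) multiplies the response time by a known factor. The result of \cite{ER08}, that $R_n$ cannot be approximated within any constant factor unless P $=$ NP, therefore holds even if all periods but one are powers of two. Here the higher priority jobs are not required to finish within their periods.

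\section{Conclusions}
The number of harmonic chains determines how much utilization can be guaranteed, but a small number of chains does not make exact analysis easy. For jitter-free tasks with implicit deadlines and any fixed $k\geq2$, RM schedulability passes directly from trivial to NP-complete at the Kuo--Mok bound. The number $m$ of tasks outside one chain is a more useful measure. With fixed priorities, constrained deadlines and a common jitter in the chain, exact analysis is polynomial for fixed $m$, and under ETH the exponent cannot be $o(m)$. With different jitters, with one deadline beyond the period, or under EDF, a single non-harmonic task suffices for hardness.

Our reductions use periods that span a very large range. They do not apply to systems whose periods come from a small fixed set. It remains open whether two chains are still hard when the ratio of the two clocks has few digits and the ratios inside the chains are arbitrary integers.

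\end{document}
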